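\documentclass{llncs}
\usepackage{amsfonts}
\usepackage{amsmath}
\numberwithin{equation}{section}

\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{exam}{Example}
\newtheorem{cthm}{Theorem}
\numberwithin{cthm}{section}

\def\Pr{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\Rl{\mathbb{R}}
\def\d{{\rm d}}
\def\e{{\rm e}}
\def\th{\theta}
\def\eps{\varepsilon}
\def\yo{y_{\rm obs}}
\def\ths{{\theta_\star}}
\def\psis{\psi_\star}
\def\them{\hat\theta_m}
\def\ic{\hat d}
\def\ef{\mathcal{F}}
\def\Y{\mathcal{Y}}
\def\one{\mathbf{1}}
\def\tod{\xrightarrow{\rm d}}

\begin{document}
\pagestyle{headings}
\title{Adaptive Monte Carlo Maximum Likelihood without Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Limit theorems for adaptive Monte Carlo maximum likelihood assume that the control parameter converges, or restrict its range. We prove strong consistency and asymptotic normality for the unrestricted algorithm which simulates at its current estimate, from any starting point. The main theorem covers exponential families with Poisson or lighter tails on arbitrary spaces. The overlap between the instrumental density and the model may decay at any subexponential rate. Counterexamples show that the exponents in both conditions are sharp. We also treat non-concave likelihoods and Newton-Raphson updates. A variant based on exact simulation needs no norming constants and is asymptotically normal in every regular exponential family for which the maximum likelihood estimate exists.
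\end{abstract}

\section{Introduction}

In Markov random fields and Gibbs point processes the likelihood contains a norming constant which cannot be evaluated. Monte Carlo maximum likelihood (MCML) replaces this constant by a simulation estimate and maximizes the result \cite{GT,Geyer}. The simulation depends on a control parameter $\psi$, and it is reliable only if $\psi$ is near the unknown maximizer. It is therefore natural to simulate at the current estimate, add the new sample to the old ones, and repeat. The difficulty is that a poor estimate produces degenerate weights, which may produce a still poorer estimate.

Miasojedow, Niemiro, Palczewski and Rejchel \cite[Theorems 3 and 4]{MNPR} prove central limit theorems (CLT) for adaptive MCML. Both theorems \emph{assume} that the control parameters $\psi_m$ converge almost surely. Theorem 3 there also assumes $\sqrt m$-consistency and moment bounds uniform in $\psi$. Theorem 4 requires an exponential family on a finite space and a compact set of control parameters. Uniformity in $\psi$ is a real restriction: for the Gaussian location family $\int\pi_\th^2/\pi_\psi=\exp|\th-\psi|^2$.

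Related work on adaptive importance sampling also limits the feedback. Portier and Delyon \cite{PD} prove convergence of the adaptation on a compact set, under uniform moment bounds. The closest result is due to He, Jiang, Lam and Fu \cite{HJLF}, who tune the sampler to the current solution but truncate the control parameter. Aolaritei, Van Parys, Lam and Jordan \cite{AVLJ} work with bounded parameter sets. For stochastic approximation one can use random truncations \cite{LL}, or redesign the recursion so that it cannot explode \cite{LP}. We know of no convergence theorem for the unmodified MCML iteration.

This paper gives such theorems. We ask only that, according to the current Monte Carlo likelihood, the new control parameter is not much worse than some fixed point, for instance the starting one. Our main result, Theorem \ref{Main}, deduces from this that $\psi_m$ is bounded and the estimator is consistent. If $\psi_m$ follows the estimator, we also obtain its convergence and the CLT. The estimator and the asymptotic variance are those of \cite[Theorem 4]{MNPR}, while the finite space, the compact set and the assumed convergence are all removed. Theorem \ref{Cover} deals with general families, and Theorem \ref{Direct} with all regular exponential families.

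The local analysis follows the martingale method of \cite{MNPR}, and the use of finite covers goes back to Wald \cite{Wald} and Geyer \cite{Geyer}. What is new is the proof of stability. A simulation at a remote point lowers the Monte Carlo likelihood around that point, and this limits the number of remote simulations. The count resembles the packing argument for Kelley's cutting plane method \cite{Kelley}, but here the cuts are random and neither their slopes nor the domain are bounded.

\section{The adaptive scheme}

Let $\Theta\subset\Rl^d$ be open and let $\d y$ be a $\sigma$-finite measure on $\Y$. Consider unnormalized densities $f_\th(y)>0$, continuous in $\th$, and put $c(\th)=\int f_\th\,\d y<\infty$ and $\pi_\th=f_\th/c(\th)$. The observation $\yo$ is fixed. Dividing $f_\th$ by $f_\th(\yo)$ changes neither the likelihood nor its Monte Carlo version in \cite{MNPR}, so we take
\[
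f_\th(\yo)=1,\qquad \ell(\th)=-\log c(\th).
\]
We suppose throughout that $\ell$ has a unique maximizer $\ths$. A compact set always means a compact subset of $\Theta$.

A \emph{sampler} takes $\psi\in\Theta$ and returns a weighted sample, that is, a random finitely supported measure $\nu$ on $\Y$. We write $\nu(g)=\int g\,\d\nu$ and $\ic(\th,\psi)=\nu(f_\th)$.

\begin{ass}\label{Unb}
There is a positive, bounded, continuous function $b$ such that $\Ex_\psi\nu(g)=b(\psi)\int g\,\d y$ for all $\psi$ and all measurable $g\ge0$.
\end{ass}

Both samplers of \cite{MNPR} have $b\equiv1$. In \texttt{AdapIS} one draws $Y$ from an instrumental density $h_\psi>0$ and puts $\nu=\delta_Y/h_\psi(Y)$. In \texttt{ISReMC} one draws $Y_1,\dots,Y_l\sim h_\psi$ and resamples $r$ of them with weights $f_\psi(Y_i)/h_\psi(Y_i)$. These points start Markov chains $(Y_k^u)_{u\ge0}$ with a kernel $P_\psi$ which preserves $\pi_\psi$, and
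\[
\nu(g)=\Big(\frac1l\sum_{i=1}^l\frac{f_\psi(Y_i)}{h_\psi(Y_i)}\Big)\frac1{rn}\sum_{k=1}^r\sum_{u=s+1}^{s+n}\frac{g(Y_k^u)}{f_\psi(Y_k^u)}.
\]
The mean of this variable is $n^{-1}\sum_u\int f_\psi P_\psi^u(g/f_\psi)\,\d y=\int g\,\d y$, as in \cite[Lemma 1]{MNPR}.

Fix a locally Lipschitz function $S_0\ge0$ on $\Theta$. It can represent a pilot sample or a barrier at the boundary. The algorithm of \cite{MNPR} is the case $S_0=0$ of the following.

\begin{center}\tt Algorithm AdapMCML\end{center}
\begin{enumerate}\tt
\item Choose $\psi_1$ and put $m=1$.
\item Run the sampler at $\psi_m$ to get $\nu_m$.
\item Put $S_m(\th)=S_{m-1}(\th)+\nu_m(f_\th)$ and $\ell_m=-\log(S_m/m)$.
\item Select $\psi_{m+1}$, increase $m$ and return to 2.
\end{enumerate}

Here $\psi_{m+1}$ is measurable with respect to the history $\ef_m$. We denote by $\them$ a measurable maximizer of $\ell_m$, defined arbitrarily if there is none.

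\begin{defn}
The function $S_m$ is \emph{coercive} if its sublevel sets are compact. A run of the algorithm is \emph{stable} if all $\psi_m$ lie in one compact set, which may depend on the run. The adaptation is \emph{self-tuning} if $\sup\ell_m-\ell_m(\psi_{m+1})\to0$ almost surely.
\end{defn}

The basic choice in step 4 is the \emph{greedy rule}
\begin{equation}\label{Greedy}
\psi_{m+1}=\them\ \text{ if $S_m$ is coercive},\qquad \psi_{m+1}=\psi_1\ \text{ otherwise}.
\end{equation}

\subsection{Stability of the control parameter}

For $C\subset\Theta$ put $f_C=\inf_{\th\in C}f_\th$. This function is measurable, because the infimum can be taken over a countable dense subset.

\begin{ass}\label{WaldC}
For every $M<\infty$ there is a compact set $K_M$ such that $\Theta\setminus K_M$ is covered by finitely many sets $C$ with $\int f_C\,\d y\ge M$.
\end{ass}

\begin{ass}\label{Rule}
There are $\th_0\in\Theta$, $\Delta\ge0$ and a compact set $K_0$ such that almost surely, for every large $m$, either $\psi_{m+1}\in K_0$, or $S_m$ is coercive and
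\[
\ell_m(\psi_{m+1})\ge\ell_m(\th_0)-\Delta .
\]
\end{ass}

Call a Borel set $T\subset\Theta$ \emph{tame} if, for some $p>1$,
\[
\sup_{\psi\in T}\Ex_\psi\ic(\th,\psi)^p/b(\psi)<\infty\qquad\text{for }\th\in\{\th_0,\ths\}.
\]
Since $x^q\le x+x^p$ for $1\le q\le p$, the exponent can be lowered. Hence finite unions of tame sets are tame.

\begin{ass}\label{Tame}
Compact sets are tame.
\end{ass}

Assumption \ref{WaldC} is a Wald-type form of the requirement that the likelihood vanish at infinity. Assumption \ref{Rule} holds for the greedy rule. It also holds if $\psi_m$ converges to a fixed point of $\Theta$ or stays in a fixed compact set, which are Assumptions 7 and 11 of \cite{MNPR}.

Put
\[
A_m=S_m(\th_0),\qquad N_m(T)=\sum_{j\le m}b(\psi_j)\one\{\psi_j\in T\},\qquad N_m=N_m(\Theta).
\]
By Assumption \ref{Rule}, almost surely
\begin{equation}\label{Level}
S_{j-1}(\psi_j)\le\e^\Delta A_{j-1}\qquad\text{for all large $j$ with }\psi_j\notin K_0 .
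\end{equation}
Unless stated otherwise, the arguments below concern a single run, and constants may depend on it.

\begin{lemma}\label{LLN}
Under Assumptions \ref{Unb} and \ref{Rule}, each of the following holds almost surely.
\begin{itemize}
\item[(a)] If $g\ge0$ is integrable and $\sup_{\psi\in T}\Ex_\psi\nu(g)^p/b(\psi)<\infty$ for some $p>1$, then
\[
\sum_{j\le m}\one\{\psi_j\in T\}\nu_j(g)=N_m(T)\Big(\int g\,\d y+o(1)\Big)+O(1).
\]
\item[(b)] If $T$ is tame and $g\ge0$, then $\liminf_m\sum_{j\le m}\nu_j(g)/N_m(T)\ge\int g\,\d y$ on the event $\{N_m(T)\to\infty\}$.
\item[(c)] $N_m\to\infty$ and $\liminf_m\,(A_m-c(\th_0)N_m)<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may take $p\le2$. For $U_j=1+N_j(T)$ we have $\sum_j(U_j-U_{j-1})U_j^{-p}<\infty$. Apply the first part of Theorem \ref{SLLN} to the centred summands if $U_j\to\infty$, and the second part otherwise.

(b) Apply (a) to $\min(g,nf_\ths)$ and let $n\to\infty$.

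(c) If $N_m$ is bounded, then so is $A_m$, by Theorem \ref{SLLN}. By \eqref{Level}, all late $\psi_j$ then lie in $K_0$ or in a fixed sublevel set of the first coercive $S_m$. Hence $\inf_jb(\psi_j)>0$, a contradiction. Next, $A_m-c(\th_0)N_m$ is a martingale whose increments are bounded below by a constant. When stopped on first falling below $-k$, it is bounded below and so converges. Thus the martingale either converges or has lower limit $-\infty$. \qed
\end{proof}

The next proposition shows that it is enough to spend a sufficient amount of time in a tame set, even along a subsequence.

\begin{prop}\label{Trap}
Let Assumptions \ref{Unb}--\ref{Tame} hold and let $T$ be tame. Almost every run with $N_m(T)\to\infty$ and $\liminf A_m/N_m(T)<\infty$ is stable.
\end{prop}

\begin{proof}
The sets $T_M=T\cup K_0\cup K_M$, $M=1,2,\dots$, are tame. Fix a run on which Lemma \ref{LLN} holds for all of them, with $g=f_{\th_0}$ in (a) and with the functions $f_C$ of Assumption \ref{WaldC} in (b). Suppose that $A_m\le BN_m(T)$ infinitely often, and take $M>2\e^\Delta(B+2c(\th_0))$. For all large $n$,
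\[
\sum_{j\le n}\one\{\psi_j\in T_M\}\nu_j(f_{\th_0})\le2c(\th_0)N_n(T_M),\qquad
\inf_{\Theta\setminus K_M}S_n\ge\frac M2N_n(T_M).
\]
Choose $m$ with $A_m\le BN_m(T)$, so large that these bounds and \eqref{Level} hold from $m$ on. Let $n\ge m$ and suppose that $\psi_j\in T_M$ for $m<j\le n$; for $n=m$ this is no condition. Then $A_n\le(B+2c(\th_0))N_n(T_M)$, so $S_n>\e^\Delta A_n$ outside $K_M$. By \eqref{Level}, $\psi_{n+1}\in K_0\cup K_M$. By induction this holds for all $n\ge m$. \qed
\end{proof}

\begin{thm}\label{Cover}
Let Assumptions \ref{Unb}--\ref{Tame} hold. Suppose that $\Theta$ is covered by a tame set $T$ and nonempty Borel sets $C_1,\dots,C_q$. Suppose that there are functions $0\le g_i\le f_{C_i}$ such that $\nu(g_i)$ is bounded by a constant when the sampler is run at any $\psi\in C_i$, and
\begin{equation}\label{Kraft}
\e^\Delta c(\th_0)\sum_{i=1}^q\Big(\int g_i\,\d y\Big)^{-1}<1 .
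\end{equation}
Then almost every run is stable.
\end{thm}

\begin{proof}
We may add $K_0$ to $T$ and remove it from each $C_i$. Fix $i$ and put $Z_m=\sum_{j\le m}\one\{\psi_j\in C_i\}\nu_j(g_i)$. This sequence has bounded increments. At any late step $j$ at which it increases, we have $Z_{j-1}\le S_{j-1}(\psi_j)\le\e^\Delta A_{j-1}$. Therefore $Z_m\le\e^\Delta A_m+O(1)$, and Lemma \ref{LLN} gives
\[
N_m(C_i)\le\e^\Delta A_m\Big(\int g_i\,\d y\Big)^{-1}+o(N_m).
\]
By Lemma \ref{LLN}(c), $A_m\le c(\th_0)N_m+O(1)$ along a subsequence. Summing over $i$ and using \eqref{Kraft}, we see that $N_m(T)/N_m$ has a positive lower limit along it. Proposition \ref{Trap} applies. \qed
\end{proof}

\begin{exam}\rm
Let $\Y$ be finite, with counting measure. Take \emph{any} family, possibly with a multimodal likelihood, such that $\ell(\th)\to-\infty$ as $\th$ leaves compact sets. Use \texttt{AdapIS} or \texttt{ISReMC} with $h_\psi(y)\ge\eps>0$, under Assumption \ref{Rule}. Compact sets are clearly tame. Choose $K_M$ so that $c\ge M|\Y|$ outside it, and let $C_y$ consist of those $\th\notin K_M$ for which $y$ is a mode of $f_\th$. Then $g_y=M\one_{\{y\}}\le f_{C_y}$, which gives Assumption \ref{WaldC}. For $\psi\in C_y$ we have $\nu(g_y)\le M\nu(f_\psi)/f_\psi(y)\le M/\eps$. The sum in \eqref{Kraft} is at most $|\Y|/M$, so almost every run is stable.
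\end{exam}

\subsection{Consistency and the central limit theorem}

Once stability is known, only local conditions are needed. Put $D=\nabla^2\ell(\ths)$ and
\[
V(\psi)=\frac{\Ex_\psi\big[\nabla\ic(\ths,\psi)\nabla\ic(\ths,\psi)^\top\big]}{b(\psi)^2c(\ths)^2},
\]
where derivatives are taken in $\th$. In our normalization $\nabla c(\ths)=0$, so for $b\equiv1$ this is the matrix $V$ of \cite{MNPR}. The next assumption refers to a point $\psis\in\Theta$.

\begin{ass}\label{Local}
The functions $\th\mapsto f_\th(y)$ are twice continuously differentiable on an open ball centred at $\ths$. Let $F$ be the supremum of $f_\th+|\nabla f_\th|+\|\nabla^2f_\th\|$ over this ball. For some $p>2$, $\Ex_\psi\nu(F)^p$ is bounded in a neighbourhood $U$ of $\psis$. The matrix $D$ is negative definite and $V$ is continuous at $\psis$.
\end{ass}

\begin{thm}\label{Limit}
Let Assumptions \ref{Unb}--\ref{Tame} hold and let almost every run be stable.
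\begin{itemize}
\item[(a)] Almost surely, $\ell_m$ attains its maximum for large $m$, and every sequence $\th_m$ with $\sup\ell_m-\ell_m(\th_m)\to0$ converges to $\ths$. In particular $\them\to\ths$, and $\psi_m\to\ths$ if the adaptation is self-tuning.
\item[(b)] If $\psi_m\to\psis$ almost surely and Assumption \ref{Local} holds, then
\[
\sqrt m(\them-\ths)\tod\mathcal N\big(0,D^{-1}V(\psis)D^{-1}\big).
\]
\end{itemize}
\end{thm}

\begin{proof}
(a) Apply Lemma \ref{LLN} to a sequence of compact sets whose interiors increase to $\Theta$. By stability, $S_m(\ths)/N_m\to c(\ths)$, and $\liminf_m\inf_CS_m/N_m\ge\int f_C\,\d y$ for each fixed $C$. By monotone convergence, each $\th\ne\ths$ has a neighbourhood $C$ with $\int f_C\,\d y>c(\ths)$. By Assumption \ref{WaldC} and compactness, finitely many sets with this property cover $\{\th\in\Theta:|\th-\ths|\ge\delta\}$. Hence
\[
\liminf_m\inf_{|\th-\ths|\ge\delta}S_m(\th)/S_m(\ths)>1
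\]
for every $\delta>0$, which proves (a).

(b) The function $F$ is integrable, so $c$ can be differentiated twice under the integral, and $\nabla^2c(\ths)=-c(\ths)D$. Put $R_m=S_m-S_0$ and $\beta=b(\psis)c(\ths)$. The variables $\one\{\psi_j\in U\}\nu_j(\nabla f_\ths)$ are martingale differences with bounded conditional $p$-th moments. Their conditional covariances tend to $\beta^2V(\psis)$. Only finitely many of the indicators vanish, so Theorem \ref{CLT} gives
\[
m^{-1/2}\nabla R_m(\ths)\tod\mathcal N(0,\beta^2V(\psis)).
\]
With the same indicators, Theorem \ref{SLLN} gives $\nabla^2R_m(\ths)/m\to-\beta D$ and
\[
\limsup_m\sup_{|\th-\ths|\le\delta}\frac{\|\nabla^2R_m(\th)-\nabla^2R_m(\ths)\|}m\le b(\psis)\int\sup_{|\th-\ths|\le\delta}\|\nabla^2f_\th-\nabla^2f_\ths\|\,\d y .
\]
The right side tends to zero with $\delta$. Finally, $\them$ minimizes $S_0+R_m$, so $|\nabla R_m(\them)|$ is eventually bounded by a local Lipschitz constant of $S_0$. Thus
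\[
\nabla R_m(\ths)-m(\beta D+o(1))(\them-\ths)=O(1)
\]
almost surely, and (b) follows from Slutsky's lemma. \qed
\end{proof}

\section{Exponential families}

\begin{ass}\label{Expo}
We have $f_\th(y)=\exp(\th\cdot t(y))$, where $t$ is centred so that $t(\yo)=0$ and does not lie in a hyperplane almost everywhere. The set $\Theta=\{\th:c(\th)<\infty\}$ is open and the maximizer $\ths$ exists.
\end{ass}

Then $\ths$ is unique, $t$ has mean zero under $\pi_\ths$, and $-D$ is its covariance matrix, which is positive definite.

\begin{lemma}\label{Cones}
Under Assumption \ref{Expo} there are $a>0$, closed cones $\Gamma_1,\dots,\Gamma_q$ covering $\Rl^d$, and sets $E_1,\dots,E_q\subset\Y$ of positive measure, such that
\[
\th\cdot t(y)\ge a|\th|\qquad\text{for }\th\in\Gamma_i,\ y\in E_i .
\]
Consequently $c(\th)\ge{\rm const}\cdot\e^{a|\th|}$ with a positive constant, and Assumption \ref{WaldC} holds.
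\end{lemma}

\begin{proof}
For a unit vector $v$, the variable $v\cdot t$ is centred and nondegenerate under $\pi_\ths$. So $\{v\cdot t\ge2a_v,\ |t|\le B_v\}$ has positive measure for some $a_v,B_v>0$. On this set $u\cdot t\ge a_v$ whenever $|u-v|\le a_v/B_v$. Compactness of the sphere gives the cones.

Given $M$, take $R$ so large that $\e^{aR}\int_{E_i}\d y\ge M$ for all $i$. The cones then provide the required cover of $\Theta\cap\{|\th|>R\}$. At a boundary point of $\Theta$ we have $c=\infty$. By monotone convergence, some open ball $C$ around this point has $\int f_C\,\d y\ge M$. Finitely many such balls cover $\partial\Theta\cap\{|\th|\le R\}$, and what remains of $\Theta\cap\{|\th|\le R\}$ is compact. \qed
\end{proof}

\subsection{Asymptotics for unbiased samplers}

In this subsection Assumption \ref{Unb} holds with $b\equiv1$, and $S_0(\th)=\nu_0(f_\th)$ for a fixed finitely supported measure $\nu_0$, possibly zero. Let $W=\ic(\psi,\psi)$ be the estimate of the norming constant at the point of simulation, and define the \emph{overlap}
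\[
\rho(\psi)=\Ex_\psi\min\{W/c(\psi),1\}.
\]

\begin{ass}\label{Tails}
For some $\eps>0$, $\int\exp\big(\eps|t|\log(1+|t|)\big)\,\d y<\infty$.
\end{ass}

\begin{ass}\label{Overlap}
For some $\alpha>0$, the function $\psi\mapsto\Ex_\psi W^{2+\alpha}$ is locally bounded. Moreover, $\log\rho(\psi)=o(|\psi|)$ as $|\psi|\to\infty$.
\end{ass}

Assumption \ref{Tails} implies $\Theta=\Rl^d$. It holds on finite spaces and for statistics with Gaussian or Poisson tails. It also holds for Gibbs point processes on a bounded window, such as the area-interaction process, if $|t|$ grows at most linearly in the number of points.

Assumption \ref{Overlap} does not involve $\ths$. For \texttt{AdapIS} and \texttt{ISReMC}, Jensen's inequality gives
\[
\Ex_\psi W^{2+\alpha}\le\int\frac{f_\psi^{2+\alpha}}{h_\psi^{1+\alpha}}\,\d y,\qquad\rho(\psi)\ge\int\min(\pi_\psi,h_\psi)\,\d y .
\]
No ergodicity of $P_\psi$ is required. On a finite space, every family $h_\psi$ satisfies the assumption after it is mixed with a fixed amount of the uniform distribution, as in defensive importance sampling \cite{Hest}.

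\begin{lemma}\label{Moments}
Let Assumptions \ref{Expo}--\ref{Overlap} hold, $2<p<2+\alpha$ and $0\le g\le C\e^{C|t|}$. Then $\Ex_\psi\nu(g)^p$ is locally bounded in $\psi$. For \texttt{AdapIS} and \texttt{ISReMC}, $V$ is continuous if, for each $y$, $h_\psi(y)$ is continuous in $\psi$ and $P_\psi(y,\cdot)$ is continuous in $\psi$ in total variation.
\end{lemma}

\begin{proof}
If $W>0$, then $\nu(g)=W\mu(g/f_\psi)$ for the probability measure $\mu=f_\psi\nu/W$. Let $q=(1+\alpha)/(p-1)>1$, with conjugate exponent $q'$. Since $(p-1/q')q=2+\alpha$, the inequalities of H\"older and Jensen give
\[
\Ex_\psi\nu(g)^p\le\big(\Ex_\psi W^{2+\alpha}\big)^{1/q}\Big(\int f_\psi\,(g/f_\psi)^{pq'}\d y\Big)^{1/q'},
\]
which is locally bounded. Under the continuity conditions, the joint law of the simulated points is continuous in total variation, by Scheff\'e's lemma and dominated convergence. For fixed points, $\nabla\ic(\ths,\psi)$ is continuous in $\psi$. Its law is therefore weakly continuous, and the moment bound gives continuity of $V$. \qed
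\end{proof}

The following theorem is the main result of the paper.

\begin{thm}\label{Main}
Let Assumptions \ref{Rule} and \ref{Expo}--\ref{Overlap} hold. Then, from any starting point, almost surely the sequence $\psi_m$ is bounded and $\them\to\ths$. If the adaptation is self-tuning, then also $\psi_m\to\ths$ almost surely and, provided $V$ is continuous at $\ths$,
\[
\sqrt m(\them-\ths)\tod\mathcal N\big(0,D^{-1}V(\ths)D^{-1}\big).
\]
The greedy rule \eqref{Greedy} satisfies Assumption \ref{Rule} and is self-tuning. For any other adaptation which converges almost surely to a continuity point $\psis$ of $V$, the CLT holds with $V(\psis)$ in place of $V(\ths)$.
\end{thm}

\begin{proof}
Lemmas \ref{Cones} and \ref{Moments} give Assumptions \ref{WaldC} and \ref{Tame}, and Assumption \ref{Local} at every continuity point of $V$. By Theorem \ref{Limit} it is enough to prove stability. Indeed, part (a) of that theorem also shows that the convex function $S_m$ eventually has a nonempty bounded set of minimizers. It is then coercive, so the greedy rule is self-tuning.

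\emph{Step 1: a logarithmic bound.}
Since $\Ex A_m=O(m)$, the Borel--Cantelli lemma gives $A_m\le m^3$ for large $m$. If $\psi_j\in K_0$ for all large $j$, there is nothing to prove. Otherwise some $S_\sigma$ is coercive. The function $\log S_\sigma$ is convex with bounded sublevel sets, so it grows at least linearly. By \eqref{Level}, there is $B>0$ such that
\begin{equation}\label{Log}
S_{j-1}(\psi_j)\le j^4,\qquad|\psi_j|\le B\log j\qquad\text{for all large $j$ with }\psi_j\notin K_0 .
\end{equation}

\emph{Step 2: effective steps.}
Put $\varphi(u)=\eps u\log(1+u)$ and
\[
G(\psi)=\{y:\psi\cdot t(y)\ge\varphi(|t(y)|)\},\qquad W_j'=\nu_j(f_{\psi_j}\one_{G(\psi_j)}).
\]
The integral of $f_\psi$ over the complement of $G(\psi)$ is at most $C_0=\int\e^{\varphi(|t|)}\d y$. Hence
\[
\Ex\big(\min\{W'_j/c(\psi_j),1\}\,\big|\,\ef_{j-1}\big)\ge\rho(\psi_j)-C_0/c(\psi_j).
\]
By Lemma \ref{Cones} and Assumption \ref{Overlap}, there is a nonrandom $k_1$ such that $|\psi|\ge k_1$ implies $C_0/c(\psi)\le\rho(\psi)/2$, $\rho(\psi)\ge\e^{-|\psi|}$ and $\psi\notin K_0$. Call step $j$ \emph{effective} if
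\[
|\psi_j|\ge k_1\qquad\text{and}\qquad W_j'\ge\rho(\psi_j)c(\psi_j)/4 .
\]
Let $I_j$ be the indicator of this event and $p_j=\Ex(I_j|\ef_{j-1})$. If $|\psi_j|\ge k_1$, then $p_j\ge\rho(\psi_j)/4$.

For an effective step put $x_j=\nu_j(t f_{\psi_j}\one_{G(\psi_j)})/W_j'$. The exponential function and $x\mapsto\varphi(|x|)$ are convex, so Jensen's inequality gives
\begin{equation}\label{Cut}
\nu_j(f_\th)\ge W_j'\,\e^{x_j\cdot(\th-\psi_j)}\ \text{ for all }\th,\qquad\psi_j\cdot x_j\ge\varphi(|x_j|).
\end{equation}
In particular $|x_j|\le\e^{|\psi_j|/\eps}$.

\emph{Step 3: two types of steps.}
Write $r_j=|\psi_j|$. Say that an effective step has \emph{type} $\tau>0$ if
\begin{equation}\label{Type}
|x_j|\le\e^{\tau r_j},\qquad 1/p_j\le\e^{\tau r_j},\qquad W_j'\ge\e^{(d+3)\tau r_j},\qquad j\ge\e^{(d+3)\tau r_j}.
\end{equation}
Choose $\gamma>0$ with $(d+3)\gamma<\min(a,1/B)$. We claim that every effective step with $r_j$ large enough has type $\gamma$ or type $1/\eps$.

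On a fixed run, large $r_j$ forces large $j$. So for $\tau=\gamma$ the last three inequalities in \eqref{Type} hold when $r_j$ is large, by Assumption \ref{Overlap}, Lemma \ref{Cones} and \eqref{Log}. If the claim fails, there is thus an infinite set $J$ of effective steps, none of type $1/\eps$, along which
\[
r_j\to\infty,\qquad|x_j|>\e^{\gamma r_j},\qquad x_j/|x_j|\to u,\qquad\psi_j/r_j\to v .
\]
The second inequality in \eqref{Cut} gives $u\cdot v\ge\eps\gamma>0$. Hence $x_i\cdot v\to\infty$ along $J$. This has two consequences.

First, fix $i\in J$. For large $j\in J$, \eqref{Log} and \eqref{Cut} give
\[
j^4\ge S_{j-1}(\psi_j)\ge W_i'\,\e^{x_i\cdot(\psi_j-\psi_i)}.
\]
Thus $\liminf_{j\in J}4r_j^{-1}\log j\ge x_i\cdot v$. Since $i$ is arbitrary, $r_j^{-1}\log j\to\infty$ along $J$.

Second, let $\mathcal S$ be the support of the image of $\d y$ under $t$. By Assumption \ref{Unb}, all simulated values of $t$ lie in $\mathcal S$ almost surely, and $x_i$ is an average of such values. So $\mathcal S$ contains points $z$ with $z\cdot v$ arbitrarily large. For each of them,
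\[
c(\psi)\ge\e^{\psi\cdot z-|\psi|}\int\one\{|t-z|<1\}\,\d y,
\]
where the integral is positive. Hence $r_j^{-1}\log c(\psi_j)\to\infty$, and so $r_j^{-1}\log W_j'\to\infty$ along $J$.

These two limits give the last two inequalities in \eqref{Type} for $\tau=1/\eps$ and large $j\in J$. The first two hold by Step 2. This contradicts the choice of $J$ and proves the claim.

\emph{Step 4: counting steps of one type.}
Fix $\tau\in\{\gamma,1/\eps\}$. For a large integer $n$, divide the shell $\{n\le|\th|<n+1\}$ into at most $C\e^{(d+1)\tau n}$ cells of diameter at most $\e^{-\tau(n+1)}$. By \eqref{Cut} and \eqref{Type}, a step of type $\tau$ with $\psi_j$ in a given cell has $\nu_j(f_\th)\ge\e^{(d+3)\tau n-1}$ throughout that cell. Apply \eqref{Level} to the last such step up to time $m$. It shows that the number of these steps is at most
\[
1+\e^{1+\Delta}A_m\,\e^{-(d+3)\tau n}.
\]
Each of them has $1/p_j\le\e^{\tau(n+1)}$, and only shells with $\e^{(d+3)\tau n}\le m$ occur. Sum over the cells, over $n\ge k$ and over the two types. For all large integers $k$ we obtain
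\begin{equation}\label{Count}
\sum_{j\le m,\ r_j\ge k}\frac{I_j}{p_j}\le C\Big(m^{\frac{d+2}{d+3}}+(\e^{-\gamma k}+\e^{-k/\eps})A_m\Big),
\end{equation}
where $C$ depends on neither $k$ nor $m$.

\emph{Step 5: conclusion.}
For each integer $k\ge k_1$, the variables $\one\{r_j\ge k\}(I_j/p_j-1)$ are martingale differences. Their conditional variances are at most $\one\{r_j\ge k\}\,4/\rho(\psi_j)$, which is $O(j^{1/2})$ by \eqref{Log} and Assumption \ref{Overlap}. By Theorem \ref{SLLN}, the left side of \eqref{Count} equals $\#\{j\le m:r_j\ge k\}+o(m)$. Almost surely this holds for all such $k$.

By Lemma \ref{LLN}(c), $A_m\le2c(\th_0)m$ along a subsequence. For $k$ large enough, \eqref{Count} therefore shows that the tame set $T=\{|\th|\le k\}$ has $N_m(T)\ge m/2$ for all large $m$ in this subsequence. Proposition \ref{Trap}, applied to these countably many balls, gives stability. \qed
\end{proof}

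If $\psi_m$ is confined to a compact set, stability is trivial and the condition on $\rho$ is not needed. In this way we recover \cite[Theorem 4]{MNPR}, whose proof also uses continuity of $V$, although it is not listed there as an assumption.

\subsection{A scheme without norming constants}

Suppose that we can draw exactly from $\pi_\psi$, as in auxiliary variable methods \cite{MPRB}. Then we can dispense with instrumental densities and with the tail condition. The following sampler returns the likelihood ratio estimate of \cite{GT} for a single draw.

\begin{center}\tt Algorithm Direct\end{center}
\begin{enumerate}\tt
\item Draw $Y\sim\pi_\psi$.
\item Return $\nu=\delta_Y/f_\psi(Y)$.
\end{enumerate}

Within \texttt{AdapMCML} it produces
\[
S_m(\th)=S_0(\th)+\sum_{j\le m}\exp\big[(\th-\psi_j)\cdot(t(Y_j)-t(\yo))\big].
\]
Assumption \ref{Unb} holds with $b(\psi)=1/c(\psi)$. Thus each step is weighted by the likelihood of its control parameter, although this likelihood is never computed.

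\begin{thm}\label{Direct}
Let Assumptions \ref{Rule} and \ref{Expo} hold for \texttt{AdapMCML} with the sampler \texttt{Direct}. Then almost every run is stable and $\them\to\ths$ almost surely. If the adaptation is self-tuning, then $\psi_m\to\ths$ almost surely and
\[
\sqrt m(\them-\ths)\tod\mathcal N(0,-D^{-1}).
\]
\end{thm}

\begin{proof}
We have
\[
\Ex_\psi\ic(\th,\psi)^p/b(\psi)=c\big(\th+(p-1)(\th-\psi)\big).
\]
Taking $p$ close to $1$ shows that $T=\Theta\cap\{|\th|\le R\}$ is tame for every $R$. In the notation of Lemma \ref{Cones}, put $C_i=\Theta\cap\Gamma_i\cap\{|\th|>R\}$, omitting empty sets, and $g_i=\e^{aR}\one_{E_i}$. Then $g_i\le f_{C_i}$, and so $\nu(g_i)\le1$ for $\psi\in C_i$. Condition \eqref{Kraft} holds for large $R$. Theorems \ref{Cover} and \ref{Limit}(a) give the statements on almost sure convergence.

It remains to check Assumption \ref{Local} at $\psis=\ths$. For a ball of radius $\delta$ we have $F\le Cf_\ths\e^{2\delta|t|}$. For $\psi$ in this ball it follows that $\Ex_\psi\nu(F)^3\le C'\int f_\ths\e^{8\delta|t|}\d y$, which is finite for small $\delta$. Finally,
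\[
V(\psi)=\frac{c(\psi)}{c(\ths)^2}\int tt^\top f_{2\ths-\psi}\,\d y
\]
is continuous at $\ths$, and $V(\ths)=-D$. \qed
\end{proof}

If $\Theta=\Rl^d$, take $S_0=0$; the greedy rule is then self-tuning by the argument used for Theorem \ref{Main}. Otherwise take $S_0(\th)=|\th|+1/{\rm dist}(\th,\partial\Theta)$, so that every $S_m$ is coercive. With these choices the CLT for the greedy rule needs \emph{only} Assumption \ref{Expo}. This covers the autonormal model, which is a motivating example in \cite{MNPR} but lies outside its Theorem 4.

\section{Newton-Raphson updates and sharpness}

\subsection{One Newton-Raphson step per iteration}

The experiments in \cite{MNPR} update $\psi$ by a single Newton-Raphson step. Theorem \ref{Main} covers a safeguarded version of this rule. Fix integers $i_m\to\infty$. If $S_m$ is not coercive, put $\psi_{m+1}=\psi_1$. Otherwise $\nabla^2\ell_m$ is negative definite. In that case let $\chi_m$ be whichever of $\psi_m$ and $\psi_1$ has the larger value of $\ell_m$, and let $\psi_{m+1}$ maximize $\ell_m$ among the points
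\begin{equation}\label{NR}
\chi_m,\qquad\chi_m-2^{-i}\,\nabla^2\ell_m(\chi_m)^{-1}\nabla\ell_m(\chi_m),\quad0\le i\le i_m .
\end{equation}

\begin{prop}
In the setting of Theorem \ref{Main}, under Assumptions \ref{Expo}--\ref{Overlap}, rule \eqref{NR} gives $\psi_m\to\ths$ almost surely. Hence the CLT of that theorem holds if $V$ is continuous at $\ths$.
\end{prop}

\begin{proof}
Assumption \ref{Rule} holds with $\th_0=\psi_1$ and $\Delta=0$, so all $\psi_m$ lie in a compact set $K$. By Lemma \ref{Moments} and Theorem \ref{SLLN}, $S_m/m$ and its first two derivatives converge to those of $c$ at rational points. The same results, applied to $|t|^3\e^{k|t|}$, bound the third derivatives on compact sets. So $\ell_m\to\ell$ locally uniformly, together with two derivatives.

Fix $\delta>0$. On the compact set $\{\chi\in K:|\chi-\ths|\ge\delta\}$, the derivative of $\ell$ in its Newton direction is bounded away from zero. Hence there are $i$ and $\eta>0$ such that the exact step with factor $2^{-i}$ increases $\ell$ by at least $2\eta$ at every point of this set. We also have $\ell(\chi_m)\ge\ell(\psi_m)-o(1)$ and $\ell(\psi_{m+1})\ge\ell(\chi_m)-o(1)$. It follows that, for large $m$,
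\[
\ell(\psi_{m+1})\ge\min\Big\{\ell(\psi_m)+\eta,\ \inf_{|\th-\ths|\le\delta}\ell(\th)-o(1)\Big\}.
\]
Thus $\liminf\ell(\psi_m)\ge\inf_{|\th-\ths|\le\delta}\ell(\th)$. Letting $\delta\to0$ gives $\psi_m\to\ths$. \qed
\end{proof}

\subsection{Two counterexamples}

Both examples use \texttt{AdapIS}. In each, one condition of Theorem \ref{Main} is slightly weakened, the others hold, and consistency fails.

\begin{exam}\rm
\emph{For no $\kappa>0$ can the condition $\log\rho(\psi)=o(|\psi|)$ be replaced by $\rho(\psi)\ge\e^{-\kappa|\psi|}$, even in one fixed model.}

Let $\Y=[-1,1]$ with Lebesgue measure, $t(y)=y$ and $\yo=0$, so that $\ths=0$. We may take $\kappa\le1$. Put $\delta=\kappa/6$, $H=[-2\delta,-\delta]$ and
\[
h_\psi=\e^{-\kappa|\psi|}\pi_\psi+(1-\e^{-\kappa|\psi|})\,\delta^{-1}\one_H .
\]
Then $\rho(\psi)\ge\e^{-\kappa|\psi|}$ and $W\le c(\psi)\e^{\kappa|\psi|}$. Use the greedy rule with $S_0=0$ and $\psi_1=0$. Since $c(\psi)\ge\frac23\e^{|\psi|/3}$, we have $\pi_\psi\le3/2$ on $H$, and so $h_\psi\le1/\delta$ there.

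Suppose that $Y_1\in(0,\delta]$ and $Y_2,\dots,Y_m\in H$, which has positive probability for every $m\ge2$. Then
\[
S_m'(\th)\le2\delta\e^{\delta\th}-(m-1)\delta^2\e^{-2\delta\th}\qquad\text{for }\th\ge0 .
\]
For large $m$ this gives $\psi_{m+1}=\them\ge(3\delta)^{-1}\log(\delta(m-1)/2)$. The conditional probability that $Y_{m+1}\notin H$ is therefore at most $(\delta(m-1)/2)^{-2}$. These bounds are summable. With positive probability all $Y_m$, $m\ge2$, lie in $H$, and then $\them\to\infty$.
\end{exam}

\begin{exam}\label{Heavy}\rm
\emph{For no $\beta\in(0,1)$ can $\log(1+|t|)$ in Assumption \ref{Tails} be replaced by $\log^\beta(1+|t|)$, even if $\rho\ge1/2$ and the adaptation is self-tuning.}

Take $d=2$ and $\lambda\in(\beta,1)$. For $j\ge j_0$, with $j_0$ large, put
\[
z_j=\tfrac12\log j,\qquad\zeta_j=(z_j,z_j^\lambda),\qquad y_j=j^4(-\lambda z_j^{\lambda-1},1).
\]
Let $\Y$ consist of the points $0,\pm e_1,\pm e_2$, each of mass $1$, and the points $y_j$, of mass $j^3\exp(-\zeta_j\cdot y_j)$. Let $t(y)=y$ and $\yo=0$. We have $\zeta_j\cdot y_j=(1-\lambda)j^4z_j^\lambda$ and $|y_j|\sim j^4$, so $\int\exp(|t|\log^\beta(1+|t|))\,\d y<\infty$. Assumption \ref{Expo} holds, because $0$ is interior to the convex hull of $\Y$.

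By concavity, $z_i^\lambda-z_j^\lambda-\lambda z_j^{\lambda-1}(z_i-z_j)$ is largest over $i\ne j$ at $i=j-1$ or $i=j+1$. There it is asymptotic to $-\lambda(1-\lambda)z_j^{\lambda-2}/(8j^2)$. Hence
\begin{equation}\label{Sep}
y_j\cdot(\zeta_i-\zeta_j)\le-j\quad(i\ne j),\qquad\text{and so}\qquad c(\zeta_j)=j^3+O(j^{1/2}).
\end{equation}
Let $h_\psi=\frac12\pi_\psi+\frac12\one_{\{-e_1\}}$. Then $\rho\ge1/2$ and $W\le2c(\psi)$. Let $\nu_0$ have unit masses at $\pm e_1,\pm e_2$, so that every $S_m$ is coercive.

Call a draw $Y_j$ exceptional unless $Y_j=-e_1$, or $j\ge j_0$ and $Y_j=y_j$. Until the first exceptional draw, use $\psi_j=0$ for $j<j_0$ and $\psi_j=\zeta_j$ for $j\ge j_0$. After it, use the greedy rule. By \eqref{Sep}, the conditional probability of a first exception at step $j$ is $O(j^{-5/2})$, and it is at most $1/2$. So with positive probability there is none. On that event, for $\th=(z,w)$,
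\[
S_m(\th)=\e^z+B_m\e^{-z}+\e^w+\e^{-w}+\sum_{j\le m:\,Y_j=y_j}2c(\zeta_j)\,\e^{y_j\cdot(\th-\zeta_j)},
\]
where $B_m/m\to1$ by Theorem \ref{SLLN}. At $\th=\zeta_{m+1}$ the last sum is $O(1)$, by \eqref{Sep}. Therefore $S_m(\zeta_{m+1})\sim2\sqrt m$, while $\inf S_m\ge2\sqrt{B_m}$. The adaptation is thus self-tuning and satisfies Assumption \ref{Rule}. But on the same event $B_m\e^{-z}\le3\sqrt m$ at $\th=\them$ for large $m$, so the first coordinate of $\them$ tends to infinity.
\end{exam}

\subsection{Conclusions}

For exponential families with Poisson or lighter tails, adaptive MCML needs no truncation as long as the sampler keeps a subexponential overlap with the distribution it is meant to simulate. Convergence of the control parameter then follows from the algorithm itself. With exact simulation and the sampler \texttt{Direct}, no tail condition is needed.

Some questions remain open. The results are asymptotic and give no bound on the time at which the algorithm stabilizes. The pseudo-likelihood proposal of \cite{MNPR} is guaranteed to satisfy Assumption \ref{Overlap} only after a uniform component is added. Finally, Example \ref{Heavy} uses asymptotically exact maximizers, and we do not know whether Assumption \ref{Tails} can be relaxed for the exact greedy rule.

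\appendix
\section{Appendix: martingale limit theorems}

The proofs use the following standard results.

\begin{cthm}[{\cite[Theorems 2.17 and 2.18]{HH}}]\label{SLLN}
Let $\xi_j$ be martingale differences, let $U_j$ be positive, nondecreasing and $\ef_{j-1}$-measurable, and let $1\le p\le2$. Then $U_m^{-1}\sum_{j\le m}\xi_j\to0$ almost surely on the event
\[
\Big\{U_m\to\infty,\ \sum_jU_j^{-p}\,\Ex(|\xi_j|^p|\ef_{j-1})<\infty\Big\}.
\]
If $X_j\ge0$ are adapted and integrable, then $\sum_jX_j<\infty$ almost surely on the event $\{\sum_j\Ex(X_j|\ef_{j-1})<\infty\}$.
\end{cthm}

The next statement follows from \cite[Corollary 3.1]{HH} and the Cram\'er--Wold device.

\begin{cthm}\label{CLT}
Let $\xi_j$ be vector martingale differences. Suppose that $\Ex(|\xi_j|^p|\ef_{j-1})$ is bounded by a constant for some $p>2$, and that $\Ex(\xi_j\xi_j^\top|\ef_{j-1})$ converges almost surely to a nonrandom matrix $\Sigma$. Then $m^{-1/2}\sum_{j\le m}\xi_j\tod\mathcal N(0,\Sigma)$.
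\end{cthm}

\end{document}
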